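# Sub-Cauchy Sampling Without Convexity: Polynomial Mixing for Plurisubharmonic Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sub-Cauchy Projection Sampler of Grazzi, Liu, Roberts and Yang is uniformly ergodic for heavy-tailed targets, but the known polynomial bounds on its mixing time rely on convexity. We show that heavy tails allow convexity to be replaced by plurisubharmonicity, a local condition under which half of the Hessian eigenvalues may be negative. For every fixed tail index, including the Cauchy case, the unmodified sampler mixes from every starting point in time polynomial in the dimension and a Lipschitz constant. The class contains targets with exponentially many modes, and targets whose global mode is NP-hard to find. As a consequence, the volume of a balanced pseudoconvex body with Lipschitz gauge can be approximated in polynomial time. Both the curvature condition and the heavy tails are needed. Every algorithm requires exponentially many queries if the condition is relaxed by any fixed fraction, or if the tail index is proportional to the dimension.

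## 1. Introduction

### 1.1 Mixing times for heavy-tailed distributions

Random-walk Metropolis is not geometrically ergodic when the target has polynomial tails (Jarner & Hansen, 2000). One remedy is to move the problem to a sphere (Yang et al., 2024). Grazzi et al. (2026) project $\mathbb R^d$ onto a spherical cap from an observer inside the sphere. They prove that the resulting Sub-Cauchy Projection Sampler (SCS) is uniformly ergodic for every positive continuous density dominated by a multiple of the Cauchy density. Their theorem does not control the dependence on dimension, and they ask for a broad class of targets on which mixing is rapid.

The answers given so far adapt the theory of log-concave sampling. They assume that a power of the density is convex, or that the density becomes log-concave after a change of variables. In that approach heavy tails are a difficulty to be overcome. We show that they can also help: there is a large non-convex class on which sampling is exponentially hard when the tail index is of order $d$, and on which SCS mixes in polynomial time when the tail index is fixed.

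### 1.2 Overview of our contributions

Let $d=2m$, and pair the coordinates so that $\mathbb R^d=\mathbb C^m$. A continuous function $V$ is *plurisubharmonic* if it is subharmonic on every complex line. For smooth $V$ this means that
$$
v^\top\nabla^2V(y)\,v+(iv)^\top\nabla^2V(y)\,(iv)\ge0\qquad(y,v\in\mathbb R^d). \tag{1}
$$
Convexity requires each of the two terms to be nonnegative. Condition (1) allows up to $d/2$ negative eigenvalues, of any size.

Write
$$
\psi(y)=\tfrac12\log(1+|y|^2),\qquad t(y)=e^{-\psi(y)},\qquad X(y)=t(y)\,(y,-1).
$$
The map $X$ identifies $\mathbb R^d$ with the open lower hemisphere $\mathcal H$ of the unit sphere $\mathcal S^d$.

**Definition 1.** Let $\nu\ge1$ and $L\ge d+\nu$. A density $\pi\propto e^{-V}$ belongs to $\mathcal P(d,\nu,L)$ if

- (A1) $V$ is plurisubharmonic;
- (A2) $U=V-(d+\nu)\psi$, viewed as a function on $\mathcal H$, is $L$-Lipschitz for the geodesic distance.

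Condition (A2) describes $\pi$ relative to a Student distribution with $\nu$ degrees of freedom, so $\nu$ is the tail index and $\pi$ is sub-Cauchy. The two distributions need not be close, since their density ratio may be exponentially large in $d$.

We prove the following.

- For fixed $\nu$, SCS mixes on all of $\mathcal P(d,\nu,L)$ in time polynomial in $d$ and $L$, uniformly over starting points (Theorem 1). For $1\le\nu\le2$ the bound is $O(d^2L^4\log^2L)$. The algorithm never uses the pairing of coordinates, so (A1) only has to hold in some orthonormal basis.
- Normalizing constants in this class, and volumes of balanced pseudoconvex bodies with Lipschitz gauge, can be approximated in polynomial time (Corollary 1).
- For $\nu=2$, a complex version of the projection has relaxation time $O(d)$ on smooth, strongly plurisubharmonic targets (Theorem 2). This is the order attained by random-walk Metropolis on well-conditioned log-concave targets.
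- No algorithm can dispense with the heavy tails, or tolerate a fixed relative violation of (A1) (Theorem 3).

The reason heavy tails help is as follows. Under a strict form of (A1), Hörmander's estimate says that a function with small gradient is close in $L^2(\pi)$ to a holomorphic function. For light tails this does not rule out a bottleneck, because a polynomial can take different values at different modes. When $\nu\le2$, the only holomorphic functions in $L^2(\pi)$ are the constants, and the estimate becomes a Poincaré inequality.

### 1.3 Illustration on non-convex targets

We use some standard facts (Klimek, 1991). Both $\psi$ and $\log|P|$ are plurisubharmonic, where $P$ is any vector of complex polynomials. Any convex, coordinatewise nondecreasing function of plurisubharmonic functions is plurisubharmonic. In particular, $\mathcal P(d,\nu,L)$ is closed under geometric means and pointwise minima of densities.

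If $P$ has degree at most $D$, then $t^DP$ is a homogeneous polynomial of degree $D$ in $X$. Bernstein's inequality on great circles shows that its Lipschitz constant on $\mathcal H$ is at most $D\sup|t^DP|$.

*Example 1 (Robust nonlinear fitting).* Suppose that $n$ observations give approximate equations $P_j(y)\approx0$ of degree at most $D$ for a parameter $y\in\mathbb C^m$. Let $r_j=t^DP_j$ be the normalized residuals, scaled so that $|r_j|\le1$. For $D=1$ these are the residuals of total least squares. A Student prior and a Student loss with scale $\sigma\le1$ and exponent $b>0$ give the generalized posterior
$$
\pi(y)\propto(1+|y|^2)^{-(d+\nu)/2}\prod_{j=1}^n\bigl(1+|r_j(y)|^2/\sigma^2\bigr)^{-b}.
$$
Its potential is
$$
V=(d+\nu-2bDn)\psi+b\sum_j\log\bigl(e^{2D\psi}+|P_j|^2/\sigma^2\bigr).
$$
Hence $\pi\in\mathcal P(d,\nu,(d+\nu)/\sigma)$ whenever $2bDn\le d+\nu$. The equations are arbitrary, their number may be proportional to $d$, and $\sigma$ may be polynomially small.

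*Example 2 (Many modes).* If $P$ has degree at most $D$ and $t^D|P|$ varies by a factor of at most $\kappa$, then $\pi\propto|P|^{-(d+\nu)/D}$ belongs to $\mathcal P(d,\nu,\kappa(d+\nu))$. For a graph with $m$ vertices and edge set $E$, and an integer $k\le m$, take $D=2$ and
$$
|P(y)|^2=1+\sum_j|y_j^2-y_j|^2+\sum_{jl\in E}|y_jy_l|^2+\Bigl|\sum_jy_j-k\Bigr|^2 .
$$
Since $|y_j|^2\le2|y_j^2-y_j|+1\le3|P|$, we have $\kappa=O(d^2)$. The value $|P|=1$ is attained exactly at the indicator vectors of independent sets of size $k$, so finding a global mode is NP-hard. Without the last two terms there are $2^m$ global modes. Sampling does not solve the optimization problem, because the modes need not carry appreciable mass.

*Example 3 (A real criterion).* If the two smallest eigenvalues of $\nabla^2V$ have nonnegative sum at every point, then (1) holds in every orthonormal basis.

### 1.4 Related work

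The closest results on SCS are those of Milinanni et al. (2026), who treat convex measures in the sense of Borell. For a fixed index $\nu>1$ they bound the mixing time from a warm start by $d^{\,p}$, for any $p>3+3/(\nu-1)$. Their exponents improve under radial symmetry and a curvature condition, or when $\nu$ is of order $d$. Their targets have convex upper level sets, and neither their class nor ours contains the other. For $L=O(d)$ and $1\le\nu\le2$, our bound is $O(d^6\log^2d)$ from every start.

Brešar & Mijatović (2026) map the target to a ball, and obtain polynomial bounds when the transformed density is log-concave. Earlier convexity-based results include Chandrasekaran et al. (2009) and Bobkov & Ledoux (2009). Polynomial-time volume approximation for convex bodies is due to Dyer et al. (1991). Extensions of sampling to non-convex bodies assume a star-shaped body whose kernel has large volume (Chandrasekaran et al., 2010), or take a Poincaré inequality as a hypothesis (Vempala & Wibisono, 2026).

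Our analytic starting point is known. Hörmander's (1965) estimate underlies the complex Prékopa theorem of Berndtsson (1998). It is used as a variance inequality for circle-invariant functions by Cordero-Erausquin (2005) and Cordero-Erausquin & Klartag (2012). Proposition 1 below is a form, on projective space, of the weighted Poincaré inequality on Fano manifolds (Futaki, 1988; Berndtsson, 2015). To our knowledge it has not been applied to heavy-tailed sampling or to volume approximation. It does not apply directly to SCS, because its energy is singular at the boundary of the cap, it needs strict plurisubharmonicity, and it fails for $\nu>2$. Proposition 2 deals with these three points.

We also use the perturbation argument of Holley & Stroock (1987), a smoothing step in the spirit of Ledoux (1994), and the standard hidden-mode method for query lower bounds (see, e.g., Ge et al., 2018).

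### 1.5 Outline and notation

Section 2 recalls the sampler and states the main theorem. Section 3 treats the complex projection, and Section 4 gives the lower bounds. The longer proofs are in the Appendix.

**Notation.** We write $\beta=d+\nu$ and $\operatorname{osc}f=\sup f-\inf f$, and $\|\cdot\|_{\rm TV}$ is the total variation distance. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\nu$ and on the norm $|o|$ of the observer, and $\asymp$ denotes equality up to such constants. The spherical gradient is $\nabla_S$. Under the identification of $\mathbb R^d$ with $\mathcal H$,
$$
|\nabla_Sf|^2=t^{-2}\{|\nabla f|^2+(y\cdot\nabla f)^2\},\qquad dy=t^{-(d+1)}dX. \tag{2}
$$

## 2. Sampling with plurisubharmonic potentials

### 2.1 The sampler

Fix an observer $o\in\mathbb R^{d+1}$ with $|o|<1$ and $o_{d+1}\ge0$. Put $\tau(x)=o_{d+1}-x_{d+1}$. The *bright side* is $\mathcal C=\{x\in\mathcal S^d:\tau(x)>0\}$, its complement is the *dark side*, and the projection is
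$$
y(x)=(x_{1:d}-o_{1:d})/\tau(x).
$$
This is the projection of Grazzi et al. (2026), up to their choice of location and scale in $\mathbb R^d$.

We have $X(y(x))=F(x)$, where $F(x)=(x-o)/|x-o|$. The map $F$ is a diffeomorphism of $\mathcal S^d$ with bi-Lipschitz constant at most $C$ and Jacobian $(1-x\cdot o)/|x-o|^{d+1}$. By (2), the target on $\mathcal C$ has density proportional to
$$
w=\tau^{\nu-1}e^{-\tilde U},\qquad \tilde U(x)=U(F(x))+\beta\log|x-o|-\log(1-x\cdot o). \tag{3}
$$
Extend $U$ to $\mathcal S^d$ by reflection in the equator. Then $\tilde U$ is $CL$-Lipschitz on $\mathcal S^d$.

From $x\in\mathcal C$, SCS draws a standard Gaussian vector $\xi$ in the tangent space and proposes
$$
x'=(x+h\xi)/|x+h\xi|. \tag{4}
$$
If $x'$ is on the dark side, it is moved along the same great circle, in equal steps, until it returns to $\mathcal C$. The resulting point $x^\star$ is accepted with probability $1\wedge w(x^\star)/w(x)$. The kernel is reversible (Grazzi et al., 2026, Proposition 2 and its proof).

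For a kernel $\mathsf P$ reversible with respect to $\pi$, let $\operatorname{gap}(\mathsf P)$ be one minus its norm on the mean-zero functions in $L^2(\pi)$. Let
$$
t_{\rm mix}(\varepsilon)=\min\{n:\ \sup_y\|\mathsf P^n(y,\cdot)-\pi\|_{\rm TV}\le\varepsilon\}.
$$

### 2.2 Poincaré inequalities

Let $Zf(y)=(iy)\cdot\nabla f(y)$ be the derivative along the rotation $y\mapsto e^{i\alpha}y$, and set
$$
\Gamma(f)=|\nabla_Sf|^2+t^{-2}(Zf)^2 .
$$
This is the squared gradient in the Fubini–Study metric of complex projective space.

**Proposition 1.** *Suppose that $W-(d+2)\psi$ is bounded and Lipschitz on $\mathbb R^d$, and that $W-a\psi$ is plurisubharmonic for some $a>0$. Let $\mu$ be the probability measure with density proportional to $e^{-W}$. Then every bounded, locally Lipschitz real function $f$ satisfies*
$$
\operatorname{Var}_\mu f\le\frac1{2a}\int\Gamma(f)\,d\mu .
$$

The factor $t^{-2}$ in $\Gamma$ is unbounded near the dark side, and the moves of SCS do not control it. We remove it using a rigidity property: (A1) and (A2) force $U$ to be invariant under $y\mapsto e^{i\alpha}y$ at infinity, although no symmetry is assumed.

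**Proposition 2.** *Let $\pi\in\mathcal P(d,\nu,L)$ and put*
$$
\Lambda=L^2\,(L^2/d)^{\max(\nu-2,\,0)}\log L .
$$
*Then $\operatorname{Var}_\pi f\le C\Lambda\int|\nabla_Sf|^2d\pi$ for every Lipschitz function $f$ on $\mathcal H$.*

### 2.3 Uniform ergodicity in polynomial time

**Theorem 1.** *Let $\pi\in\mathcal P(d,\nu,L)$. For every observer $o$ as above and every step size $0<h\le1/(L\sqrt d)$, SCS satisfies*
$$
\operatorname{gap}(\mathsf P)\ge\frac{c\,h^2}{\Lambda},\qquad 
t_{\rm mix}(\varepsilon)\le\frac{C\Lambda}{h^2}\Bigl(d\log\frac1h+\log\frac1\varepsilon\Bigr)\qquad(0<\varepsilon<1).
$$
*In particular, if $L=O(d)$ and $h=1/(L\sqrt d)$, then $t_{\rm mix}(1/4)=O(d^{\,4+\max(\nu,2)}\log^2d)$.*

*Remark 1.* Accurate tuning of location and scale is not needed. Replacing $V(y)$ by $V(Ry+\mu)$, with $R>0$ and $\mu\in\mathbb R^d$, preserves (A1). It multiplies $L$ by at most twice the condition number of the linear map $(y,z)\mapsto(Ry+z\mu,z)$.

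Call $K=\{y\in\mathbb C^m:N(y)\le1\}$ a *balanced pseudoconvex body* if its gauge $N$ is continuous and positive away from $0$, satisfies $N(\lambda y)=|\lambda|N(y)$ for $\lambda\in\mathbb C$, and has plurisubharmonic logarithm. Unit balls of complex norms are examples. So are the sets $\{|y|\le1,\ |P_1(y)|\le1,\dots,|P_n(y)|\le1\}$ for arbitrary nonconstant homogeneous polynomials $P_j$, and these need not be convex.

**Corollary 1.** *(a) For fixed $\nu$, given an oracle for $V$, the integral $\int e^{-V}$ of a target in $\mathcal P(d,\nu,L)$ can be estimated to relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in $d$, $L$ and $1/\varepsilon$.*

*(b) Let $K$ be a balanced pseudoconvex body contained in the unit ball, given by an oracle for its gauge, and suppose the gauge is $\kappa$-Lipschitz. Then $\operatorname{vol}(K)$ can be estimated in the same sense in time polynomial in $d$, $\kappa$ and $1/\varepsilon$. The uniform distribution on $K$ can be sampled to total variation error $\varepsilon$ in time polynomial in $d$, $\kappa$ and $\log(1/\varepsilon)$.*

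*Proof.* (a) Let $r=\lceil4L\rceil$ and $V_j=\beta\psi+(j/r)U$ for $0\le j\le r$. Each $V_j$ is a convex combination of $\beta\psi$ and $V$, so it defines a target $\pi_j\in\mathcal P(d,\nu,L)$. The integral of $e^{-V_0}$ is explicit, and
$$
\int e^{-V_{j+1}}\Big/\int e^{-V_j}=\int e^{-U/r}\,d\pi_j .
$$
The integrand on the right varies by a factor of at most $e$. By Hoeffding's inequality, $O(r^2\varepsilon^{-2}\log r)$ independent runs of SCS for each $j$, each with total variation error $c\varepsilon/r$, estimate all the ratios to relative error $\varepsilon/(2r)$ with probability at least $3/4$.

(b) Take $\nu=2$ and $V=(\beta/2)\log(1+N^2)$, which is plurisubharmonic. Then $U=\beta\log\{t^2+N(ty)^2\}^{1/2}$. The expression under the logarithm is at least $1$ and is $\kappa$-Lipschitz in $X$, so we may take $L=\beta\kappa$. Polar coordinates show that $\int e^{-V}$ is an explicit multiple of $\operatorname{vol}(K)$. They also show that $T^{1/d}Y/N(Y)$ is uniform on $K$ when $Y\sim\pi$ and $T$ is an independent uniform variable on $[0,1]$. ∎

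## 3. A projection with no dark side

The factor $L^2$ in Proposition 2 is lost in passing from $\Gamma$ to the spherical gradient. For $\nu=2$, the loss can be avoided by changing the projection.

View $\mathcal S^{d+1}$ as the unit sphere of $\mathbb C^{m+1}$, and use the Hopf map $y(x)=x_{1:m}/x_{m+1}$. It sends the uniform distribution to the density proportional to $e^{-(d+2)\psi}$. The squared spherical gradient of $f(y(x))$ is exactly $\Gamma(f)$. The points sent to infinity form a set of codimension two, so no proposal has to be relocated.

Let $\hat U(x)=U(y(x))$, and run the Metropolis algorithm with proposal (4) and target proportional to $e^{-\hat U}$ on $\mathcal S^{d+1}$. This kernel commutes with $x\mapsto e^{i\alpha}x$. Its image under $y$ is therefore a $\pi$-reversible Markov chain, which we call the *Hopf projection sampler*.

**Theorem 2.** *Let $\nu=2$ and $\kappa\ge2$. Suppose that $V-(d/\kappa)\psi$ is plurisubharmonic, and that $\hat U$ extends to a $C^2$ function on $\mathcal S^{d+1}$ whose Hessian is bounded above by $\kappa d$. With $h=1/(\kappa d)$, the Hopf projection sampler satisfies*
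$$
\operatorname{gap}(\mathsf P)\ge\frac{c}{\kappa^3d},\qquad t_{\rm mix}(\varepsilon)\le C\kappa^3d\Bigl(\kappa d\log d+\log\frac1\varepsilon\Bigr),
$$
*where $c$ and $C$ are universal.*

For fixed $\kappa$, the gap bound has the order $1/d$ that Andrieu et al. (2024) established for random-walk Metropolis on smooth, strongly log-concave targets. By Bernstein's inequality, Example 1 with $\nu=2$ and $4bDn\le d$ satisfies the hypotheses with $\kappa=\max(2,D/\sigma^2)$.

## 4. Lower bounds

A *query* at $y$ returns the value of $V$ and all of its derivatives that exist at $y$. An algorithm *samples a class with $Q$ queries* if, for every target in the class, it makes at most $Q$ adaptive, possibly random, queries and returns a point whose law is within total variation distance $1/4$ of the target.

**Theorem 3.** *(a) There are universal constants $c,C>0$ such that, for all even $d$ and all $\nu\ge C$, sampling $\mathcal P(d,\nu,C(d+\nu))$ requires*
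$$
Q+1\ge\tfrac12e^{c\min(\nu,d)} .
$$

*(b) For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. Enlarge $\mathcal P(d,2,C_\eta d)$ by requiring, in place of (A1), only that $V+\eta(d+2)\psi$ be plurisubharmonic. Sampling the enlarged class requires*
$$
Q+1\ge\tfrac12e^{c_\eta(d-2)} .
$$

By part (a), the cost is superpolynomial as soon as $\nu/\log d\to\infty$. Part (b) shows that the threshold zero in (1) cannot be lowered by any fixed fraction of the corresponding curvature of the Student potential.

## 5. Discussion

For a fixed tail index, plurisubharmonicity turns the uniform ergodicity of SCS into a polynomial bound, however many modes the target has. Several questions remain open.

1. *Exponents.* We do not claim that the powers in Theorem 1 are optimal. For $L=O(d)$, our upper bound is $d^{\,\nu+O(1)}$ for each fixed $\nu$, whereas the lower bound is $e^{c\nu}$.
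2. *Dependence on $L$.* For convex bodies, affine rounding makes the dependence on conditioning logarithmic. A pseudoconvex body can concentrate near a curved variety, so an analogue would probably need position-dependent proposals.
3. *Other tails and dimensions.* Condition (A2) requires the same tail index in every direction. It excludes products of Student priors, including those in the regression experiments of Grazzi et al. (2026). We have also not treated the criterion of Example 3 in odd dimension.

## A. Appendix

### A.1 Proof of Proposition 1

We use Hörmander's estimate in the following form (Hörmander, 1965; Demailly, 1982; see also Cordero-Erausquin & Klartag, 2012, equation (10)). Let $W$ be smooth and strictly plurisubharmonic on $\mathbb C^m$. Let $|\cdot|_W$ be the norm on $(0,1)$-forms defined by the inverse of the matrix $(\partial^2W/\partial y_j\partial\bar y_l)$. If $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|_W^2e^{-W}<\infty$, then there is a function $u$ with
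$$
\bar\partial u=g,\qquad\int|u|^2e^{-W}\le\int|g|_W^2\,e^{-W}. \tag{5}
$$

The function $W-a\psi$ is Lipschitz and plurisubharmonic, so its mollifications are plurisubharmonic and converge to it uniformly. We may therefore assume that $W$ is smooth. We may also assume that $\int\Gamma(f)\,d\mu<\infty$.

The complex Hessian of $2\psi$ has entries $t^2\delta_{jl}-t^4\bar y_jy_l$. Inverting this matrix gives, for real $f$,
$$
|\bar\partial f|_{2\psi}^2=t^{-2}\Bigl(\sum_j\Bigl|\frac{\partial f}{\partial\bar y_j}\Bigr|^2+\Bigl|\sum_j\bar y_j\frac{\partial f}{\partial\bar y_j}\Bigr|^2\Bigr)
=\frac{|\nabla f|^2+(y\cdot\nabla f)^2+(Zf)^2}{4t^2}=\frac{\Gamma(f)}4 .
$$
Hence $|\bar\partial f|_W^2\le\Gamma(f)/(2a)$. Let $u$ be given by (5) with $g=\bar\partial f$.

The function $f-u$ is entire and square integrable against $(1+|y|^2)^{-(d+2)/2}$. Its homogeneous Taylor components are orthogonal on every sphere centred at $0$. A nonzero component of degree $j\ge1$ would contribute a positive multiple of
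$$
\int_0^\infty r^{2j+d-1}(1+r^2)^{-(d+2)/2}\,dr=\infty .
$$
Thus $f-u$ is constant, and $\operatorname{Var}_\mu f\le\int|u|^2d\mu\le(2a)^{-1}\int\Gamma(f)\,d\mu$. ∎

### A.2 Proof of Proposition 2

Write $y=\omega\cot s$, where $\omega\in\mathcal S^{d-1}$ and $s$ is the geodesic distance from $X(y)$ to the equator. Then
$$
t=\sin s,\qquad dX=\cos^{d-1}s\;ds\,d\omega,\qquad|\nabla_Sf|^2=(\partial_sf)^2+|\nabla_\omega f|^2/\cos^2s .
$$
Also $|Zf|\le|\nabla_\omega f|$. By (A2), $U$ has boundary values $U_\infty(\omega)$ at $s=0$, and $|U-U_\infty|\le Ls$. Put $\delta=1/(2L)$ and $B=\{s\ge\delta\}$. On $B$ we have $t\ge1/(4L)$, and hence $|y|\le4L$.

**Lemma 1.** *Let $\pi\in\mathcal P(d,\nu,L)$. Then*

*(i) $\operatorname{osc}_BV\le\beta\log(60L^2/\beta)$ and $\operatorname{osc}U\le Cd\log L$;*

*(ii) $U_\infty(e^{i\alpha}\omega)=U_\infty(\omega)$ for all $\alpha\in\mathbb R$ and $\omega\in\mathcal S^{d-1}$.*

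*Proof.* (i) Fix $y_0\in B$ and let $M(r)=\max_{|y-y_0|\le r}V(y)$. By (A1), $M$ is a convex function of $\log r$. Since $M(r)\le\beta\log r+O(1)$ as $r\to\infty$, all its slopes are at most $\beta$.

By (2) and $|\nabla\psi|\le1/2$, the function $V$ is $2L$-Lipschitz on $\mathbb R^d$. So $M(\beta/L)\le V(y_0)+2\beta$, and
$$
\sup_BV\le M(8L)\le V(y_0)+2\beta+\beta\log(8L^2/\beta).
$$
This gives the first bound. The second follows because $0\le\psi\le\log(4L)$ on $B$, and every point of $\mathcal H$ is within distance $\delta$ of $B$.

(ii) The functions $\zeta\mapsto V(R\zeta\omega)-\beta\log|R\zeta|$ are subharmonic on $\mathbb C\setminus\{0\}$. As $R\to\infty$, they converge locally uniformly to $U_\infty(\zeta\omega/|\zeta|)$. The limit is subharmonic and depends only on $\arg\zeta$. It is therefore a convex periodic function of $\arg\zeta$, and so it is constant. ∎

In the rest of this subsection, measures are unnormalized. Let
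$$
\theta=\min\{1,(d+2)/\beta\},\qquad W_0=(d+2)\psi+\theta U,\qquad d\pi=e^{-V}dy,\qquad d\rho=e^{-W_0}dy .
$$
For $s\le2\delta$ we have $|U-U_\infty|\le1$ and $\cos^{d-1}s\ge1/2$. On this collar, therefore,
$$
d\pi\asymp s^{\nu-1}e^{-U_\infty}ds\,d\omega,\qquad d\rho\asymp s\,e^{-\theta U_\infty}ds\,d\omega. \tag{6}
$$

*Step 1: an inequality for $\rho$.* The function $W_0=\theta V+(d+2-\theta\beta)\psi$ is plurisubharmonic. Let $\Omega=1+\operatorname{osc}U$ and
$$
W=(1-\Omega^{-1})W_0+\Omega^{-1}(d+2)\psi .
$$
Proposition 1 applies to $W$ with $a=(d+2)/\Omega$, and $\operatorname{osc}(W-W_0)\le1$. By Lemma 1(i), every bounded, locally Lipschitz $g$ satisfies
$$
\inf_{b\in\mathbb R}\int(g-b)^2d\rho\le\frac{e\,\Omega}{2(d+2)}\int\Gamma(g)\,d\rho\le C\log L\int\Gamma(g)\,d\rho. \tag{7}
$$

*Step 2: removing the singularity.* For a function $\phi$ on $\mathcal S^{d-1}$, let $A\phi(\omega)$ be its average over the circle $\{e^{i\alpha}\omega\}$. Let $\|\cdot\|$ be the norm of $L^2(e^{-\theta U_\infty}d\omega)$. By Lemma 1(ii), the weight is constant on each circle. Jensen's inequality and Wirtinger's inequality on the circles give
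$$
\|A\phi\|\le\|\phi\|,\qquad\|\nabla_\omega A\phi\|\le\|\nabla_\omega\phi\|,\qquad\|\phi-A\phi\|\le\|Z\phi\|,\qquad ZA\phi=0. \tag{8}
$$

Given $f$, put $f_*(s,\omega)=f(2\delta-s,\omega)$ for $0<s<\delta$. Define
$$
g=f\ \text{ on }B,\qquad g=\frac s\delta f_*+\Bigl(1-\frac s\delta\Bigr)Af_*\ \text{ on }\{s<\delta\}.
$$
This function is bounded and locally Lipschitz. For $s<\delta$,
$$
Zg=\frac s\delta Zf_*,\qquad\partial_sg=\frac s\delta\partial_sf_*+\Bigl(1-\frac s\delta\Bigr)A\partial_sf_*+\frac{f_*-Af_*}\delta .
$$
The factor $s$ in $Zg$ cancels the singularity of $\Gamma$. By (8), for each $s<\delta$,
$$
\int\Gamma(g)(s,\omega)\,e^{-\theta U_\infty}d\omega\le\frac C{\delta^2}\int|\nabla_Sf|^2(2\delta-s,\omega)\,e^{-\theta U_\infty}d\omega .
$$
Multiply by $s$, use $s\le2\delta-s$, and integrate using (6). Since $t\asymp\delta$ for $\delta\le s\le2\delta$, this gives
$$
\int_{s<\delta}\Gamma(g)\,d\rho\le C\int_Bt^{-2}|\nabla_Sf|^2d\rho .
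$$
On $B$ we have $\Gamma(g)\le2t^{-2}|\nabla_Sf|^2$. By (7), there is a constant $b$ such that
$$
\int_B(f-b)^2d\rho\le C\log L\int_Bt^{-2}|\nabla_Sf|^2d\rho. \tag{9}
$$

*Step 3: changing the tail index.* If $\nu\le2$, then $d\pi/d\rho=t^{\nu-2}$. On $B$ this gives
$$
d\pi\le(4L)^{2-\nu}d\rho,\qquad t^{-2}d\rho\le(4L)^\nu d\pi .
$$
If $\nu>2$, then $d\pi/d\rho=e^{-(\nu-2)V/\beta}$. By Lemma 1(i), this ratio varies on $B$ by a factor of at most $(60L^2/\beta)^{\nu-2}$, and $t^{-2}\le16L^2$ there. In both cases (9) yields
$$
\int_B(f-b)^2d\pi\le C\Lambda\int_B|\nabla_Sf|^2d\pi. \tag{10}
$$

*Step 4: the collar.* For $0<s<\delta$, the Cauchy–Schwarz inequality and $\nu\ge1$ give
$$
s^{\nu-1}\{f(s,\omega)-b\}^2\le2(s+\delta)^{\nu-1}\{f(s+\delta,\omega)-b\}^2+2\delta\int_0^{2\delta}u^{\nu-1}\{\partial_sf(u,\omega)\}^2du .
$$
Integrating against $e^{-U_\infty}ds\,d\omega$ and using (6), we obtain
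$$
\int_{s<\delta}(f-b)^2d\pi\le C\int_B(f-b)^2d\pi+C\delta^2\int|\nabla_Sf|^2d\pi .
$$
Together with (10), this proves Proposition 2. ∎

### A.3 Proof of Theorem 1

The next lemma turns a Poincaré inequality into a bound that holds from every starting point. It controls both ends of the spectrum, so the chain does not have to be made lazy.

**Lemma 2.** *Let $\mu$ be a positive probability density on a sphere or an open spherical cap, such that $\operatorname{Var}_\mu g\le C_P\int|\nabla_Sg|^2d\mu$ for all Lipschitz $g$. Let $\mathsf P$ be $\mu$-reversible, with $\mathsf P(x,dx')\ge k(x,x')\,dx'$. Suppose that $k\ge0$ is bounded, and is Lipschitz in $x$ uniformly in $x'$. Suppose also that*
$$
a(x):=\int k(x,x')\,dx'\ge a>0,\qquad k(x,x')\le M\mu(x'),\qquad\int\frac{\{\partial_vk(x,x')\}^2}{k(x,x')}\,dx'\le I .
$$
*The first two conditions are required everywhere, and the third for almost every $x$ and all unit tangent vectors $v$ at $x$, with $0/0=0$. Then, with $\gamma=a^2/\{4(1+C_PI)\}$,*
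$$
\operatorname{gap}(\mathsf P)\ge\gamma,\qquad\sup_x\|\mathsf P^{2n}(x,\cdot)-\mu\|_{\rm TV}\le2(M/a)^{1/2}e^{-\gamma n}.
$$

*Proof.* Let $f$ be bounded with mean zero, and let $\varsigma\in\{-1,1\}$. Put
$$
g(x)=\frac1{a(x)}\int k(x,x')f(x')\,dx',\qquad D(x)=\int k(x,x')\{f(x')-\varsigma f(x)\}^2dx' .
$$
Then $\int D\,d\mu\le2\langle f,f-\varsigma\mathsf Pf\rangle_\mu$. Jensen's inequality gives $(g-\varsigma f)^2\le D/a$.

The function $g$ is Lipschitz, and for almost every $x$,
$$
\partial_vg(x)=\frac1{a(x)}\int\partial_vk(x,x')\{f(x')-g(x)\}\,dx' .
$$
The value $g(x)$ minimizes $b\mapsto\int k(x,x')\{f(x')-b\}^2dx'$. The Cauchy–Schwarz inequality therefore gives $|\nabla_Sg|^2\le ID/a^2$. It follows that
$$
\int f^2d\mu\le2\int(g-\varsigma f)^2d\mu+2\operatorname{Var}_\mu g\le\frac{2(1+C_PI)}{a^2}\int D\,d\mu\le\frac1\gamma\langle f,f-\varsigma\mathsf Pf\rangle_\mu .
$$
Taking both signs proves the bound on the gap.

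For the second claim, realize each transition as a move drawn from $k(x,\cdot)/a(x)$ with probability $a(x)$, and from the remainder of $\mathsf P$ otherwise. The probability that no move of the first kind occurs in $n$ steps is at most $(1-a)^n\le e^{-\gamma n}$. Conditionally on the time of the first such move, the state just after it has density at most $M/a$ with respect to $\mu$. After at least $n$ further steps, its total variation distance from $\mu$ is at most $(M/a)^{1/2}e^{-\gamma n}$. ∎

We next record two properties of the proposal (4). Let $\alpha$ be the angle between $x$ and $x'$, and let $u=\tan^2\alpha=h^2|\xi|^2$. The proposal density is zero unless $\alpha$ is acute, and then
$$
q(x,x')=c_d\,h^{-d}e^{-u/(2h^2)}(1+u)^{(d+1)/2},
$$
where $c_d\le1$ is the Gaussian normalizing constant. This function is smooth on $\mathcal S^d\times\mathcal S^d$, and
$$
\partial_\alpha\log q=-\{(1+u)h^{-2}-(d+1)\}\tan\alpha,\qquad\partial_v\alpha=-v\cdot\xi/|\xi| .
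$$
If $h^2(d+1)\le1$, then $q$ decreases in $\alpha$, and
$$
q\le h^{-d},\qquad\int(\partial_v\log q)^2q\,dx'\le h^{-2}E\{(v\cdot\xi)^2(1+h^2|\xi|^2)^2\}\le Ch^{-2}. \tag{11}
$$

Now let $h\le1/(L\sqrt d)$. Since $L\ge3$ and $d\ge2$, we have $h<1/4$ and $h^2(d+1)\le1$. Apply Lemma 2 on $\mathcal C$ with $\mu\propto w$, where $w$ is given in (3). Because $F$ is bi-Lipschitz, Proposition 2 gives $C_P\le C\Lambda$. For $x,x'\in\mathcal C$, define
$$
\bar w=\max(\tau,h)^{\nu-1}e^{-\tilde U},\qquad k(x,x')=q(x,x')\Bigl\{1\wedge\frac{w(x')}{\bar w(x)}\Bigr\}.
$$
Since $\bar w\ge w$, the proposals that land directly on the bright side already give $\mathsf P(x,dx')\ge k(x,x')\,dx'$. It remains to bound $I$, $M$ and $a$.

*The constant $I$.* The function $\log\bar w$ is Lipschitz with constant $(\nu-1)/h+CL\le C/h$. Thus $k$ is uniformly Lipschitz in $x$, and $|\partial_v\log k|\le|\partial_v\log q|+C/h$. Since $k\le q$, (11) gives $I\le Ch^{-2}$.

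*The constant $M$.* The areas of unit spheres are bounded uniformly in $d$. Lemma 1(i) and (3) give $\operatorname{osc}\tilde U\le Cd\log L$. Hence we may take
$$
M=\frac{h^{-d}\int_{\mathcal C}w}{\inf\bar w}\le Ch^{-d-\nu+1}e^{\operatorname{osc}\tilde U},
$$
so that $\log M\le Cd\log(1/h)$.

*The constant $a$.* Because $o_{d+1}\ge0$,
$$
|x+h\xi|\,\tau(x')\ge\tau(x)-h\xi_{d+1}.
$$
Here $\xi_{d+1}$ is a centred Gaussian variable with standard deviation $\sigma_x=(1-x_{d+1}^2)^{1/2}$. Consider the event
$$
\xi_{d+1}\le-\sigma_x,\qquad|\xi|^2\le9d ,
$$
which has probability at least $0.15-1/9>0$. On this event $|x+h\xi|\le2$, so $\tau(x')\ge\{\tau(x)+h\sigma_x\}/2$.

If $\tau(x)<h$, then $-1/4<x_{d+1}<|o|$, so $\sigma_x\ge c$. In all cases, therefore, $x'\in\mathcal C$ and $\tau(x')\ge c\max\{\tau(x),h\}$. The distance from $x$ to $x'$ is at most $h|\xi|\le3/L$, so $|\tilde U(x')-\tilde U(x)|\le C$. Hence $w(x')\ge c\,\bar w(x)$ on the event, and we may take $a=c$.

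Lemma 2 now applies with $\gamma\ge ch^2/\Lambda$, and gives both bounds of Theorem 1. ∎

### A.4 Proof of Theorem 2

Along a great circle, $\hat U$ is periodic with second derivative at most $\kappa d$. Its first derivative vanishes somewhere in every period, so $|\nabla_S\hat U|\le7\kappa d=7/h$.

Take $k(x,x')=q(x,x')\{1\wedge e^{\hat U(x)-\hat U(x')}\}$ on $\mathcal S^{d+1}$. We have $h^2(d+2)\le1$, so (11) holds in dimension $d+1$. It gives $I\le Ch^{-2}$ and
$$
\log M\le(d+1)\log(1/h)+\operatorname{osc}\hat U+C\le C\kappa d\log d .
$$
Taylor's formula along the geodesic from $x$ to $x'$ gives
$$
E\max\{\hat U(x')-\hat U(x),0\}\le hE|\nabla_S\hat U(x)\cdot\xi|+\tfrac12\kappa dh^2(d+1)\le8 .
$$
By Jensen's inequality, we may take $a=e^{-8}$.

Proposition 1 gives the Poincaré inequality with $C_P=\kappa/(2d)$ for functions invariant under $x\mapsto e^{i\alpha}x$. In the proof of Lemma 2, $g$ is invariant whenever $f$ is. The bound $M/a$ on densities is preserved under projection. That proof therefore applies to the projected chain, with $\gamma\ge c/(\kappa^3d)$, and gives both claims. ∎

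### A.5 Proof of Theorem 3

In each part we construct a random potential $V_u$ in the class and a random closed set $E_u$ such that:

- $V_u=\beta\psi$ outside $E_u$;
- the corresponding target gives $E_u$ probability at least $9/10$;
- every fixed point lies in $E_u$ with probability at most $p_0$.

Run the algorithm on the Student potential $\beta\psi$, which belongs to the class. With probability at least $1-(Q+1)p_0$, neither its queries nor its output lie in $E_u$. On that event, the run on $V_u$ with the same random seed is identical. Correctness then forces $(Q+1)p_0\ge9/10-1/4$, so
$$
Q+1\ge1/(2p_0). \tag{12}
$$

*Part (a).* Let $j=\min(m,\lfloor\nu/C_0\rfloor)$, where the universal constant $C_0\ge2$ is chosen below and $\nu\ge C_0$. Write $y=(\zeta,z)\in\mathbb C^j\times\mathbb C^{m-j}$. By a volume argument, the unit ball of $\mathbb C^j$ contains at least $4^j$ points at mutual distances greater than $1/2$. Choose $u$ uniformly among them, and put $b=1/4$ and $E_u=\{|\zeta-u|\le b\}$. These sets are disjoint, so we may take $p_0=4^{-j}$.

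For a constant $r_0\in(0,b)$, let $G(r)=0$ for $r\ge b$, and
$$
G(r)=b^2\{1+2\log(\max(r,r_0)/b)\}-r^2\qquad(r\le b).
$$
Define
$$
\phi_u(\zeta)=\log(1+|\zeta|^2)+\frac{G(|\zeta-u|)}{25},\qquad V_u=\frac\beta2\log\bigl(e^{\phi_u(\zeta)}+|z|^2\bigr).
$$
Fix a universal $r_0$ so small that $\phi_u\le-1$ whenever $|\zeta-u|\le r_0$.

We first check (A1). The function $G(r)+r^2$ is convex and nondecreasing in $\log r$, so $G(|\zeta-u|)+|\zeta-u|^2$ is plurisubharmonic. On $\{|\zeta|<2\}$, the complex Hessian of $\log(1+|\zeta|^2)$ is at least $1/25$ times the identity. For $|\zeta|>5/4$, the perturbation vanishes. Hence $\phi_u$ is plurisubharmonic, and so is $V_u$.

For (A2), write $U=(\beta/2)\log\{1+t^2\chi(\zeta)\}$, where $\chi=e^{\phi_u}-1-|\zeta|^2$. The function $\chi$ is bounded and Lipschitz with universal constants, and $1+t^2\chi$ has a universal positive lower bound. Thus $|\nabla U|\le C\beta t^2$. By (2), $|\nabla_SU|\le t^{-2}|\nabla U|\le C\beta$, with $C$ universal.

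Finally, integrating out $z$ shows that $\zeta$ has density proportional to $e^{-(j+\nu/2)\phi_u}$. Let $v_j$ be the volume of the unit ball of $\mathbb C^j$. The integral of this function over $\{|\zeta-u|\le r_0\}$ is at least $v_jr_0^{2j}e^{\nu/2}$. Its integral over $\{|\zeta-u|>b\}$ is at most
$$
\int(1+|\zeta|^2)^{-j-1}d\zeta=v_j .
$$
Since $\nu\ge C_0j$, the ratio is at least $9$ when $C_0$ is large. By (12), $Q+1\ge4^j/2$, which proves (a).

*Part (b).* Here $\beta=2(m+1)$. Let $u$ be uniform on the unit sphere of $\mathbb C^m$, and let $p=\eta/3$, so that $(1+\eta)(1-p)>1$. With $\langle\cdot,\cdot\rangle$ the Hermitian product, put
$$
\lambda(y)=\frac{|\langle y,u\rangle|^2}{1+|y|^2},\qquad E_u=\{\lambda\ge p\}.
$$
We may take $p_0=(1-p)^{m-1}$. Let $H(\lambda)=0$ for $\lambda\le p$, and
$$
H(\lambda)=p\log\frac\lambda p+(1-p)\log\frac{1-\lambda}{1-p}\qquad(p\le\lambda<1).
$$
For $b\in(0,1-p)$, let $T=-H(1-b)$, and define
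$$
V_u=\beta\psi+(1+\eta)(m+1)\max\{H(\lambda),-T\}.
$$

The functions $\sigma_1=\log|\langle y,u\rangle|^2$ and $\sigma_2=\log(1+|y|^2-|\langle y,u\rangle|^2)$ are plurisubharmonic. We have
$$
2\psi+H(\lambda)=\sigma_2+g(\sigma_1-\sigma_2),
$$
where $g(r)$ equals $\log(1+e^r)$ until its slope reaches $p$, and continues linearly afterwards. The right side is convex and coordinatewise nondecreasing in $(\sigma_1,\sigma_2)$. It follows that
$$
V_u+\eta\beta\psi=(1+\eta)(m+1)\max\{2\psi+H(\lambda),\,2\psi-T\}
$$
is plurisubharmonic. Moreover, $\lambda$ is $2$-Lipschitz on $\mathcal H$, so (A2) holds with $L/d$ bounded in terms of $\eta$ and $b$.

Under the Student distribution proportional to $e^{-\beta\psi}$, the variable $\lambda$ is distributed as the squared modulus of one coordinate of a uniform point on the unit sphere of $\mathbb C^{m+1}$. The event $\{\lambda\ge1-b\}$ therefore has probability $b^m$. Relative to this distribution, $e^{-V_u}$ gives weight at most $1$ to the complement of $E_u$, and weight at least $\{b\,e^{(1+\eta)T}\}^m$ to $E_u$.

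Since $T\ge(1-p)\log(1/b)-\log2$ and $(1+\eta)(1-p)>1$, we can choose $b$, depending only on $\eta$, so that $b\,e^{(1+\eta)T}\ge9$. Then (12) gives $Q+1\ge\frac12(1-p)^{-(m-1)}$, which proves (b). ∎
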